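\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Lower bounds on the mixing coefficients of communication over Rayleigh fading links}
\author{Claude}
\date{Autonomous unpublished manuscript}

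\begin{document}
\maketitle

\begin{abstract}
Redder, Ramaswamy and Karl gave convergence guarantees for distributed gradient descent over networks whose links have summable $\alpha$-mixing coefficients. They asked whether physical wireless links have this property. We answer in the negative for the standard Rayleigh fading models, when the maximal Doppler frequency is below a quarter of the slot rate. Under planar scattering, which includes the Clarke--Jakes model, the binary process of successful transmissions has $\alpha(n)=1/4$ at every lag $n$ and every signal-to-noise ratio. This is the largest possible value, although the process is a factor of an i.i.d.\ sequence. In fact, observers of distant time windows of proportional lengths can agree on any fixed number of nearly uniform bits, with probability tending to one. The same holds when slots are pooled in sliding blocks, outside a countable set of signal-to-noise ratios, and summability fails at every ratio. Under isotropic three-dimensional scattering we prove $\alpha(n)\ge c/(n\log n)$. In all these cases the Age of Information nevertheless has exponential tails. The main step is a scaling limit in which a non-Gaussian signal with one-sided spectrum can be separated exactly from additive white noise.
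\end{abstract}

\noindent\textbf{Keywords:} Age of Information; $\alpha$-mixing; Rayleigh fading; distributed optimization; Wiener chaos.

\section{Introduction}
\label{sec:intro}

Agents that solve an optimization problem over a wireless network work with outdated copies of each other's variables. In distributed stochastic gradient descent with $D$ agents, agent $i$ runs
\begin{equation}
\label{eq:sgd}
x_i^{n+1}=x_i^n-a(n)\nabla_{x_i}F\big(x_1^{n-\tau_{i1}(n)},\ldots,x_D^{n-\tau_{iD}(n)};\xi^n\big),
\end{equation}
where $\tau_{ij}(n)$ is the Age of Information (AoI) of its copy of $x_j$. Convergence proofs need tail bounds on the AoI, and these depend on how packet losses cluster in time.

Redder, Ramaswamy and Karl \cite{RRK22} obtained such bounds from a mixing condition. Let $A^n$ be the event that a given link delivers a packet in slot $n$, and let $\alpha_\eta(\cdot)$ be the $\alpha$-mixing coefficients of the indicators of $A^n\cup\dots\cup A^{n+\eta}$. Suppose the network is stochastically strongly connected, and each link used for this connectivity satisfies $\sum_n n^{p-1}\alpha_\eta(n)<\infty$ for some $\eta$. Then a random variable with finite $p$-th moment dominates all ages \cite[Theorem 2]{RRK22}. The case $p=1$ suffices for their convergence theorem for \eqref{eq:sgd}.

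The condition is motivated by correlated wireless transmissions. Section 7 of \cite{RRK22} leaves open whether it holds for representative physical systems, and suggests that it might follow from ergodic-theoretic mixing of the underlying wave propagation. \emph{We ask whether the standard physical fading models satisfy the condition and, if not, whether a version of the theorem with a weaker mixing rate could cover them.}

\subsection{Dependence models in the literature}

The mixing approach to AoI is developed further in \cite{Red24}. In \cite{RRK23}, any positive moment of the AoI is shown to suffice for stability and convergence under Borkar--Meyn type conditions with step sizes of order $1/n$. This makes arbitrarily slow polynomial mixing rates useful. Geometrically ergodic Markov channels, such as the finite-state models of \cite{WM95}, satisfy all of these rate conditions.

Finite-state models are approximations. The standard physical model, due to Clarke \cite{Cla68} and popularized by Jakes \cite{Jak74}, takes the channel gain to be a stationary complex Gaussian process with a Bessel covariance. The mismatch between Gaussian fading and Markov models has been studied through autocorrelations and short histories \cite{TB00,KG26}. The gain itself is band-limited, hence perfectly predictable and not mixing. This does not settle the question for the link, which discards the phase, retains one bit per slot, and has trivial tail $\sigma$-algebra.

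On the probabilistic side, Rosenblatt \cite{Ros61} showed that the square of a long-memory Gaussian sequence can fail to be strongly mixing. Bai and Taqqu \cite{BT16} extended this to subordinated sequences that have a long-range dependent polynomial transform. These arguments use partial sums whose variance grows like a power of $N$ larger than one. For Clarke's link the variance is only $\cO(N\log N)$. It is also classical that the spectrum of the squared envelope jumps at twice the maximal Doppler frequency \cite{Jak74}, and that a spectral jump keeps the linear correlation between past and future from vanishing \cite[Ch.~V]{IR78}. That jump is our starting point. To our knowledge, the $\alpha$-mixing coefficients of the link have not been determined before.

\subsection{Summary of contribution}

Our lower bounds assume that the maximal Doppler frequency is below a quarter of the slot rate. They allow any non-increasing packet loss curve with finite positive integral, including a hard threshold.

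The main result is Theorem~\ref{thm:main}. Under planar scattering,
\[
\alpha_0(n)=\tfrac14\qquad\text{for all }n\ge1
\]
at every signal-to-noise ratio (SNR). The same holds for all $\alpha_\eta$ outside a countable set of SNR values. Since $1/4$ is the universal upper bound, no relaxation of the mixing rate in \cite[Theorem 2]{RRK22} can include these links (Corollary~\ref{cor:barrier}).

Theorem~\ref{thm:sum} has no exceptional set. For planar and for three-dimensional scattering, $\sum_n\alpha_\eta(n)=\infty$ for every $\eta$ and every SNR. Thus the dependency decay assumption \cite[Assumption 6]{RRK22} fails in both geometries.

In contrast, Theorem~\ref{thm:aoi} shows that the AoI over such links has exponential tails, so the conclusion of \cite[Theorem 2]{RRK22} holds for every $p$. This part is a routine Gaussian estimate, in the spirit of known bounds on ball probabilities \cite{FFM}.

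The proof of the main result has two parts. We first demodulate the link process at twice the maximal Doppler frequency and take a scaling limit. The limit is a second-chaos signal with one-sided spectrum plus independent white noise. Here we use established methods \cite{DM79,Ros81,BM83,NR14}. We then show that cubic statistics remove the noise exactly, using observations from an arbitrary interval only. This is the new step, and it is what yields the value $1/4$.

Sections~\ref{sec:prelim} and~\ref{sec:problem} contain the preliminaries and the model. Section~\ref{sec:aoi} bounds the AoI, Section~\ref{sec:sum} disproves summability, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:concl} lists what remains open.

\section{Notation, definitions and preliminaries}
\label{sec:prelim}

The letter $C$ denotes constants that may change from line to line. Test functions are complex-valued, and $\hat\varphi(\lambda)=\int\varphi(t)e^{i\lambda t}\,dt$. A stationary process has spectral density $s$ if its covariance at lag $t$ is $\int e^{i\lambda t}s(\lambda)\,d\lambda$.

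\begin{definition}
The \textbf{$\alpha$-mixing coefficients} of a process $X$ are
\[
\alpha(n)=\sup_{l\ge0}\ \sup\big\{|\P(A\cap B)-\P(A)\P(B)|: A\in\sigma(X_0,\ldots,X_l),\ B\in\sigma(X_k:k\ge l+n)\big\}.
\]
\end{definition}

The sequence $\alpha(n)$ is non-increasing and at most $1/4$ \cite{Bra05}. If two real random variables are bounded by $L$ and measurable with respect to the two $\sigma$-algebras above, their covariance is at most $4L^2\alpha(n)$ in absolute value \cite[Theorem 17.2.1]{IL71}.

\begin{definition}[\cite{RRK22}]
Let $\varepsilon\in(0,1)$ and $\kappa\in\N_0$. A network is \textbf{$(\varepsilon,\kappa)$-stochastically strongly connected (SSC)} if there is a strongly connected directed graph on the agents, each of whose links satisfies
\begin{equation}
\label{eq:ssc}
\P(A^n\cup\dots\cup A^{n+\kappa})\ge\varepsilon\qquad\text{for all }n\ge0.
\end{equation}
\end{definition}

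A \emph{white noise} $W$ is always circular complex Gaussian. Thus $W(g)=\int g\,dW$ satisfies $\E[W(g)\overline{W(g')}]=\int g\overline{g'}$ and $\E[W(g)W(g')]=0$. For independent white noises, $\iint h\,dW_1\,dW_2$ is the linear $L^2$-isometry that sends $g\otimes g'$ to $W_1(g)W_2(g')$. Similarly, $\iint h\,dW\,d\overline W$ is the linear isometry that sends $g\otimes\overline{g'}$ to $W(g)\overline{W(g')}-\int g\overline{g'}$.

We use the Wiener chaos decomposition, Wick's formula, and the equivalence of all $L^p$-norms, $p<\infty$, on chaoses of bounded order \cite{Jan97}. We also need the following two results. The first is due to Nualart, Peccati and Tudor.

\begin{proposition}[{\cite[Theorems 5.2.7 and 6.2.3]{NP12}}]
\label{prop:pt}
Consider a sequence of random vectors whose components are real multiple Wiener--It\^o integrals of fixed orders. Suppose the covariance matrices converge. Suppose also that the symmetric kernel $h_N$ of each component of order $k$ has contractions $\|h_N\otimes_s h_N\|\to0$ for $1\le s\le k-1$. Then the vectors converge in law to the centered Gaussian vector with the limiting covariance.
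\end{proposition}

\begin{proposition}[{\cite[Theorem 1]{CDP15}}]
\label{prop:cdp}
Let $V_1,\ldots,V_N$ be centered, jointly Gaussian vectors. Suppose their joint covariance matrix is at most $\beta\operatorname{diag}(\Cov V_1,\ldots,\Cov V_N)$ for some $\beta\ge1$. Then, for all non-negative measurable $g_n$,
\[
\E\prod_{n}g_n(V_n)\le\prod_n\big(\E[g_n(V_n)^\beta]\big)^{1/\beta}.
\]
\end{proposition}

\section{Problem description}
\label{sec:problem}

\subsection{Link model}

\begin{assumption}[Rayleigh link]
\label{asm:link}
The channel gain is
\[
H_n=\int e^{inx}\sqrt{f(x)}\,W(dx),\qquad n\in\Z,
\]
where $W$ is a white noise and the \emph{Doppler density} $f$ is a probability density on $[-\pi,\pi]$. The \emph{loss curve} $q:[0,\infty)\to[0,1]$ is non-increasing, with $0<\int_0^\infty q<\infty$. The mean SNR is $\gamma>0$. Slot $n$ succeeds on the event
\[
A^n=\{U_n\ge q(\gamma|H_n|^2)\},
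\]
where the $U_n$ are i.i.d.\ uniform on $[0,1)$ and independent of $H$.
\end{assumption}

The choice $q=\Ind_{[0,1]}$ gives the usual outage model $A^n=\{\gamma|H_n|^2>1\}$. We write $r(n)=\E[H_n\overline{H_0}]=\int e^{inx}f(x)\,dx$. For $\eta\in\N_0$, let
\[
X_n^\eta=\Ind_{A^n\cup\dots\cup A^{n+\eta}},
\]
and let $\alpha_\eta(n)$ be the mixing coefficients of $X^\eta$.

Expanding $\sqrt f$ in a Fourier series writes $H$ as a moving average of i.i.d.\ Gaussian variables. Hence $X^\eta$ is a factor of an i.i.d.\ sequence. In particular, the gain and the link are both mixing in the ergodic-theoretic sense.

\subsection{Scattering geometry}

A wave that arrives at angle $\theta$ to the direction of motion has Doppler shift $w\cos\theta$ per slot. Here $w/2\pi$ is the distance travelled per slot, in wavelengths. The function $f$ is the density of $w\cos\theta$ under the angular distribution of the incoming power.

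\begin{assumption}[Planar scattering]
\label{asm:planar}
For some $w\in(0,\pi/2)$,
\[
f(x)=\frac{b(x)}{\sqrt{w^2-x^2}}\,\Ind_{\{|x|<w\}},
\]
where $b\ge0$ is continuous on $[-w,w]$ and $b(-w),b(w)>0$.
\end{assumption}

This covers every continuous angular density on the circle that is positive in the forward and backward directions. The Clarke--Jakes model is the isotropic case $b=1/\pi$, where $r(n)=J_0(wn)$.

\begin{assumption}[Three-dimensional scattering]
\label{asm:spatial}
For some $w\in(0,\pi/2)$, the density $f$ vanishes outside $[-w,w]$, is continuously differentiable on $[-w,w]$, and has $f(w)>0$.
\end{assumption}

Isotropic scattering on the sphere gives $f=1/(2w)$ on $[-w,w]$. For a $2$\,GHz carrier and $1$\,ms slots, the restriction $w<\pi/2$ allows all positive speeds up to about $135$\,km/h.

\section{Age of Information over Rayleigh links}
\label{sec:aoi}

We use the protocol of \cite{RRK22}. A successful transmission passes on the sender's newest copy of every variable, and $\tau_{ij}(n)\le n$. We begin with a single link.

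\begin{lemma}
\label{lem:run}
Under Assumption~\ref{asm:link}, there is $c>0$ such that any $m$ given consecutive slots all fail with probability at most $e^{-cm}$.
\end{lemma}

\begin{proof}
In law, $H=H'+H''$ with independent Gaussian summands whose spectral densities are $\min(f,1)$ and $f-\min(f,1)$. The covariance matrix of $(H'_1,\ldots,H'_m)$ is at most $2\pi I$.

Choose $a$ with $q(\gamma a^2)\le1/2$, and put $g(z)=\frac12\min\{(|z|-a)_+,1\}$. Then $q(\gamma|z|^2)\le1-g(z)\le e^{-g(z)}$. The function $z\mapsto\E g(z+H_0')$ is continuous and positive, and tends to $1/2$ at infinity. Its infimum $\delta$ therefore lies in $(0,1/2]$.

Given $H''$, the sum $S=\sum_{n=1}^m g(H_n)$ has mean at least $\delta m$. It is also a $\sqrt{2\pi m}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration \cite[Theorem 5.5]{BLM13} gives, for $0<t\le1$,
\[
\E\prod_{n=1}^m q(\gamma|H_n|^2)\le\E e^{-tS}\le e^{-t\delta m+\pi t^2m}.
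\]
Take $t=\delta/(2\pi)$.
\end{proof}

\begin{theorem}
\label{thm:aoi}
Suppose each link of a strongly connected graph on $D$ agents satisfies Assumption~\ref{asm:link}. The parameters may differ between links, and the dependence between links is arbitrary. Then the network is $(\varepsilon,0)$-SSC for some $\varepsilon\in(0,1)$, and there are $c,C>0$ with
\[
\P(\tau_{ij}(n)>m)\le Ce^{-cm}\qquad\text{for all }i,j,n,m.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:run} with $m=1$ gives the SSC property. For the tail bound we may assume $D\le m<n$. Fix a path from $j$ to $i$ with at most $D-1$ links. Take $D-1$ consecutive blocks of $\lfloor m/D\rfloor$ slots inside $(n-m,n)$. If the $k$-th link succeeds during the $k$-th block for every $k$, then $\tau_{ij}(n)\le m$. Lemma~\ref{lem:run} and a union bound finish the proof.
\end{proof}

Such networks therefore satisfy the AoI hypotheses of the convergence theorems in \cite{RRK22,RRK23}.

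\section{Failure of summable mixing}
\label{sec:sum}

Fix $\eta$ and let $O_n=1-X_n^\eta$ be the outage indicator. The covariances at long lags are governed by its second chaos, which we now compute.

\subsection{Chaos decomposition of the outage process}

Only the law of the link matters. We may therefore take $U_n=\arg(G_n^3)/2\pi$, where the $G_n$ are i.i.d.\ standard circular Gaussian variables independent of $W$. Then $O_n$ is a function of the Gaussian vector $V_n$ formed by the real and imaginary parts of $H_{n+k}$ and $G_{n+k}$, $0\le k\le\eta$. Let $O_n^{(k)}$ be the $k$-th chaos component of $O_n$. Put
\begin{gather*}
h=(H_0,\ldots,H_\eta)^{\mathsf T},\qquad \be(x)=(1,e^{ix},\ldots,e^{i\eta x})^{\mathsf T},\qquad \Pi(z)=\prod_{k=0}^\eta q(\gamma|z_k|^2),\\
\Sigma=\E[hh^*]=\int\be(x)\be(x)^*f(x)\,dx.
\end{gather*}
A non-zero trigonometric polynomial has finitely many zeros in $[-\pi,\pi]$. Hence $\Sigma$ and $\Cov V_0$ are positive definite. Define
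\begin{equation}
\label{eq:c}
\Gamma=\Sigma^{-1}\E[\Pi(h)(hh^*-\Sigma)]\Sigma^{-1},\qquad c(x,y)=\be(y)^*\Gamma\be(x).
\end{equation}
Let $E_n$ be the real span of the coordinates of $V_n$, and let $\rho(n)\le1$ be the largest correlation between an element of $E_0$ and one of $E_n$. Then
\begin{equation}
\label{eq:rho}
\rho(n)\le C\max_{|k|\le\eta}|r(n+k)|\qquad\text{for }|n|>\eta.
\end{equation}

\begin{lemma}
\label{lem:chaos}
Under Assumption~\ref{asm:link}, $O_n-\E O_n=Q_n+R_n$, where $R_n=\sum_{k\ge3}O_n^{(k)}$ and
\begin{equation}
\label{eq:Q}
Q_n=O_n^{(2)}=\iint e^{in(x-y)}c(x,y)\sqrt{f(x)f(y)}\,W(dx)\overline W(dy).
\end{equation}
Moreover, $|\Cov(O_n^{(k)},O_0^{(k)})|\le\rho(n)^k\Var O_0^{(k)}$. In particular, $|\Cov(R_n,R_0)|\le\rho(n)^3$.
\end{lemma}

\begin{proof}
The variable $O_0$ is unchanged by the measure-preserving maps $H\mapsto e^{i\theta}H$ and, for each single $k$, $G_k\mapsto e^{2\pi i/3}G_k$. It is also independent of $|G_k|$. It is therefore orthogonal to every centered monomial of degree one or two in the $H_j$, the $G_k$ and their conjugates, except those of the form $H_j\overline{H_l}-r(j-l)$. The latter are orthogonal to all the others.

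With $\zeta=\Sigma^{-1/2}h$, the variables $\zeta_j\overline{\zeta_l}-\delta_{jl}$ form an orthonormal basis of their span. Since $\E[O_0\mid H]=\Pi(h)$, projection onto this basis gives $Q_0=h^*\Gamma h-\operatorname{tr}(\Gamma\Sigma)$. Inserting $h=\int\be\sqrt f\,dW$ and shifting time yields \eqref{eq:Q}.

The covariance bound is a form of Arcones' inequality \cite{Arc94}. The kernel of $O_n^{(k)}$ lies in $E_n^{\otimes k}$, and the $k$-th tensor power of the projection from $E_n$ to $E_0$ has norm $\rho(n)^k$.
\end{proof}

We need two values of $c$ to be non-zero. For fixed $f$ and $q$, define the exceptional set
\begin{equation}
\label{eq:N}
\cN_\eta=\{\gamma>0: c(-w,w)=0\}.
\end{equation}

\begin{lemma}
\label{lem:coef}
Suppose Assumption~\ref{asm:link} holds and $f$ vanishes outside $[-w,w]$, where $0<w<\pi/2$.
\begin{enumerate}
\item For all $\eta$ and $\gamma$, we have $c(w,w)<0$.
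\item The set $\cN_0$ is empty. Each $\cN_\eta$ is bounded and has no accumulation point in $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, let $\zeta=\be(w)^*\Sigma^{-1}h$ and $s=\E|\zeta|^2>0$. Then $h'=h-\zeta\be(w)/s$ is a centered circular Gaussian vector independent of $\zeta$. By \eqref{eq:c},
\[
c(w,w)=\Cov\big(g(\zeta),|\zeta|^2\big),\qquad g(z)=\E\,\Pi\big(z\be(w)/s+h'\big).
\]
Phase invariance shows that $g(z)$ depends only on $|z|$.

Since $q$ is non-increasing, $\Pi$ is a mixture of indicators of products of centered discs. For each such set $P$, the function $t\mapsto\P(t\be(w)/s+h'\in P)$ on $\R$ is even, and it is log-concave by Pr\'ekopa's theorem \cite{Pre73}. Hence $g$ is non-increasing in $|z|$. It tends to zero at infinity, while $\E g(\zeta)=\E\Pi(h)>0$. So $g(\zeta)$ is a non-constant, non-increasing function of $|\zeta|^2$, and the covariance is negative.

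For $\eta=0$ the function $c(x,y)$ is constant, so $\cN_0=\emptyset$. Now let $\eta\ge1$ and $t=1/\gamma$. The substitution $z=\sqrt\gamma\,h$ shows that $c(-w,w)$ equals $(t/\pi)^{\eta+1}/\det\Sigma$ times
\[
\int_{\C^{\eta+1}}\be(w)^*\Sigma^{-1}(tzz^*-\Sigma)\Sigma^{-1}\be(-w)\;e^{-tz^*\Sigma^{-1}z}\prod_{k=0}^\eta q(|z_k|^2)\,dz.
\]
This integral is holomorphic in $\operatorname{Re}t>0$. For real $t>0$, the factor in front of the integrable product is bounded uniformly in $t$ and $z$. By dominated convergence, the limit as $t\downarrow0$ is
\[
-\be(w)^*\Sigma^{-1}\be(-w)\Big(\pi\int_0^\infty q\Big)^{\eta+1}.
\]
It remains to show that this number is not zero.

For $a\in\C^{\eta+1}$, write $p_a(x)=\be(x)^*a$. This is a polynomial of degree at most $\eta$ in $e^{-ix}$. With $a=\Sigma^{-1}\be(-w)\ne0$, we have
\[
\int\overline{p_{a'}}\,p_a\,f=(a')^*\Sigma a=\overline{p_{a'}(-w)}\qquad\text{for every }a'.
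\]
Suppose $p_a(w)=0$. Then $p_a=(e^{-ix}-e^{-iw})\tilde p$ for a polynomial $\tilde p\ne0$. Choose $a'$ with $p_{a'}=(e^{-ix}-e^{iw})\tilde p$, which vanishes at $-w$. The identity becomes
\[
0=2e^{-iw}\int_{-w}^w(\cos w-\cos x)\,|\tilde p(x)|^2f(x)\,dx.
\]
The integral is strictly negative, a contradiction. Thus $\be(w)^*\Sigma^{-1}\be(-w)=p_a(w)\ne0$.
\end{proof}

\subsection{Lower bounds at every SNR}

\begin{theorem}
\label{thm:sum}
Suppose Assumption~\ref{asm:link} holds together with Assumption~\ref{asm:planar} or~\ref{asm:spatial}. Then, for every $\gamma>0$ and $\eta\in\N_0$,
\[
\sum_{n\ge1}\alpha_\eta(n)=\infty.
\]
Under Assumption~\ref{asm:spatial}, there is moreover $c_0=c_0(f,q,\gamma,\eta)>0$ such that $\alpha_\eta(n)\ge c_0/(n\log n)$ for all $n\ge2$.
\end{theorem}

\begin{proof}
The processes $Q$ and $R$ are orthogonal, and \eqref{eq:Q} gives
\begin{equation}
\label{eq:covQ}
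\Cov(Q_n,Q_0)=\iint e^{in(x-y)}|c(x,y)|^2f(x)f(y)\,dx\,dy.
\end{equation}

\emph{Step 1 (Planar scattering):} Here $f\in L^{5/3}$. The Hausdorff--Young inequality and \eqref{eq:rho} imply
\begin{equation}
\label{eq:l52}
\sum_n\rho(n)^{5/2}<\infty,
\end{equation}
so $R$ has summable covariances. By \eqref{eq:covQ}, $Q$ has spectral density
\[
s_Q(\lambda)=\int|c(x,x-\lambda)|^2f(x)f(x-\lambda)\,dx.
\]
Fatou's lemma, $c(w,w)\ne0$ and $b(w)>0$ give
\[
\liminf_{\lambda\to0}s_Q(\lambda)\ge\int|c(x,x)|^2f(x)^2\,dx=\infty.
\]
Thus the covariances of $Q$, and hence those of $O$, are not absolutely summable. The claim follows from $|\Cov(O_n,O_0)|\le\alpha_\eta(n)$.

\emph{Step 2 (Block covariances in three dimensions):} Under Assumption~\ref{asm:spatial}, integration by parts gives
\[
r(n)=\frac{f(w)e^{iwn}-f(-w)e^{-iwn}}{in}+o(1/n).
\]
Hence $\Cov(R_n,R_0)=\cO(n^{-3})$. Since $|c|^2$ is a trigonometric polynomial, we may insert the same expansion in each variable of \eqref{eq:covQ}. This yields
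\[
\Cov(O_n,O_0)=\frac{a_0-a_1\cos(2wn)}{n^2}+o(n^{-2}),\qquad a_0=c(w,w)^2f(w)^2+c(-w,-w)^2f(-w)^2,
\]
with a constant $a_1$. By Lemma~\ref{lem:coef}, $a_0>0$.

Let $S$ and $S'$ be the sums of $O_n-\E O_n$ over $1\le n\le N$ and over $2N<n\le3N$. Since $e^{2iw}\ne1$, the oscillating term averages out, and
\begin{equation}
\label{eq:block}
\Cov(S,S')=\sum_{|k|<N}(N-|k|)\Cov(O_{2N+k},O_0)\longrightarrow a_0\int_{-1}^1\frac{1-|t|}{(2+t)^2}\,dt>0.
\end{equation}

\emph{Step 3 (Truncation):} Since $f$ is bounded and $\Cov V_0$ is positive definite, Proposition~\ref{prop:cdp} applies to $V_1,\ldots,V_N$ with $\beta$ independent of $N$. Together with Hoeffding's lemma, it gives $\E e^{tS}\le e^{\beta Nt^2/8}$ for all real $t$. With $L^2=2\beta N\log N$ we get $\P(|S|>L)\le2N^{-4}$, and likewise for $S'$.

As $|S|,|S'|\le N$, truncating both sums to $[-L,L]$ changes their covariance by $\cO(N^{-2})$. Therefore
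\[
\Cov(S,S')\le8\beta N\log N\;\alpha_\eta(N)+\cO(N^{-2}).
\]
Comparison with \eqref{eq:block} proves the bound for large $N$. By monotonicity, it holds for all $N\ge2$ after decreasing $c_0$. The bound is not summable.
\end{proof}

\section{Maximal dependence under planar scattering}
\label{sec:main}

Theorem~\ref{thm:sum} leaves room for slow polynomial mixing, which would still be useful in view of \cite{RRK23}. Our main result excludes this in the planar case, outside the sets $\cN_\eta$ of \eqref{eq:N}. Recall that $\cN_0$ is empty and that every $\cN_\eta$ is countable.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{asm:link} and~\ref{asm:planar} hold. Let $\eta\in\N_0$ and $\gamma\notin\cN_\eta$.
\begin{enumerate}
\item Let $K\ge2$, and let $I_1,\ldots,I_J\subset(0,\infty)$ be non-empty bounded open intervals. There are $\{1,\ldots,K\}$-valued functions $\Theta_{j,N}$ of $(X_n^\eta:n/N\in I_j)$ such that
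\[
\lim_{N\to\infty}\P(\Theta_{1,N}=\dots=\Theta_{J,N}=k)=\frac1K\qquad\text{for }k=1,\ldots,K.
\]
\item We have $\alpha_\eta(n)=1/4$ for every $n\ge1$.
\end{enumerate}
\end{theorem}

This limits every possible improvement of the rate in \cite[Theorem 2]{RRK22}.

\begin{corollary}
\label{cor:barrier}
Consider a hypothesis on links that consists of \eqref{eq:ssc}, for a given pair $(\varepsilon,\kappa)$, and of any upper bounds on the numbers $\alpha_\eta(n)$, $\eta\ge0$, $n\ge1$. Suppose it holds for a link that satisfies Assumptions~\ref{asm:link} and~\ref{asm:planar}, with $\gamma$ outside the countable set $\bigcup_\eta\cN_\eta$. Then it also holds for both links of a two-agent network whose ages are not stochastically dominated by any finite random variable.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the bounds allow $\alpha_\eta\equiv1/4$ for all $\eta$, so every link satisfies them. Let both links work forever with probability $\varepsilon$, and never work otherwise. Then \eqref{eq:ssc} holds, but $\P(\tau_{12}(n)=n)\ge1-\varepsilon$ for all $n$.
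\end{proof}

We assume the hypotheses of Theorem~\ref{thm:main} for the remainder of this section.

\subsection{A scaling limit at twice the Doppler frequency}

For $\varphi\in C_c^\infty(\R)$, consider the statistic
\[
S_N(\varphi)=N^{-1/2}\sum_{n\in\Z}\varphi(n/N)\,e^{2iwn}\,(O_n-\E O_n).
\]
Let $W_1,W_2$ be white noises on $(0,\infty)$ and $W_3$ a white noise on $\R$, all independent. For $\varphi\in L^2(\R)$, define
\[
M(\varphi)=\iint_{(0,\infty)^2}\frac{\hat\varphi(s+s')}{(ss')^{1/4}}\,W_1(ds)W_2(ds'),\qquad Z(\varphi)=\int_\R\hat\varphi\,dW_3.
\]
Since $\int_0^\lambda(s(\lambda-s))^{-1/2}ds=\pi$ for every $\lambda>0$,
\begin{equation}
\label{eq:iso}
\E|M(\varphi)|^2=\pi\int_0^\infty|\hat\varphi(\lambda)|^2\,d\lambda.
\end{equation}
Thus $M$ has a flat spectrum on the positive half-line and none on the negative one. Put
\[
Y=\nu M+\sigma Z,\qquad \nu=c(-w,w)\sqrt{\frac{b(-w)b(w)}{2w}},\qquad \sigma^2=\frac1{2\pi}\sum_{n\in\Z}e^{2iwn}\Cov(R_n,R_0).
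\]
Here $\nu\ne0$ because $\gamma\notin\cN_\eta$. The number $\sigma^2\ge0$ is a value of the spectral density of $R$, which is continuous by \eqref{eq:l52}.

\begin{lemma}
\label{lem:limit}
For any $\varphi_1,\ldots,\varphi_m\in C_c^\infty(\R)$, the vector $(S_N(\varphi_l))_{l\le m}$ converges in law to $(Y(\varphi_l))_{l\le m}$.
\end{lemma}

\begin{proof}
Split $S_N=S_N^Q+S_N^R$ according to Lemma~\ref{lem:chaos}.

\emph{Step 1 (The second chaos):} Let $\Delta_N(\lambda)=N^{-1/2}\sum_n\varphi(n/N)e^{in\lambda}$. By \eqref{eq:Q},
\[
S_N^Q(\varphi)=\iint_{(-w,w)^2}\Delta_N(x-y+2w)\,c(x,y)\sqrt{f(x)f(y)}\,W(dx)\overline W(dy).
\]
The argument of $\Delta_N$ lies in $[0,4w]$, and $4w<2\pi$. On this interval, Poisson summation gives
\[
\Delta_N(\lambda)=N^{1/2}\hat\varphi(N\lambda)+\cO(N^{-1})
\]
uniformly. Outside the region $x<0<y$ the argument is at least $w$, and there $\Delta_N=\cO(N^{-1})$. Up to an error that vanishes in $L^2$, we may thus restrict to $x<0<y$ and keep only the main term.

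Substitute $x=-w+s/N$ and $y=w-s'/N$. The formulas
\[
W_1^N(g)=\sqrt N\int_{-w}^0g(N(x+w))\,W(dx),\qquad W_2^N(g)=\sqrt N\int_0^wg(N(w-y))\,\overline W(dy)
\]
define independent white noises on $(0,wN)$. Extend them to $(0,\infty)$ using auxiliary independent noises. The kernel with respect to $W_1^N(ds)W_2^N(ds')$ is
\[
N^{-1/2}\hat\varphi(s+s')\,c\Big({-w}+\frac sN,w-\frac{s'}N\Big)\sqrt{f\Big({-w}+\frac sN\Big)f\Big(w-\frac{s'}N\Big)}\;\Ind_{\{s,s'<wN\}}.
\]
By Assumption~\ref{asm:planar}, it converges pointwise to $\nu\hat\varphi(s+s')(ss')^{-1/4}$. It is dominated by $C|\hat\varphi(s+s')|(ss')^{-1/4}$, which is square integrable. Hence
\begin{equation}
\label{eq:SQ}
S_N^Q(\varphi)-\nu M^N(\varphi)\to0\quad\text{in }L^2,
\end{equation}
where $M^N$ is defined like $M$, with $W_1^N,W_2^N$ in place of $W_1,W_2$.

\emph{Step 2 (Covariances of the higher chaoses):} The covariances of $R$ are summable. Riemann sums therefore give
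\[
\E\big[S_N^R(\varphi)\overline{S_N^R(\chi)}\big]\to2\pi\sigma^2\int\varphi\overline\chi,\qquad \E\big[S_N^R(\varphi)S_N^R(\chi)\big]\to0,
\]
where the second limit uses $e^{4iw}\ne1$. These are the covariances of $\sigma Z$. The same limits hold for each chaos separately, with its share of $\sigma^2$. By Lemma~\ref{lem:chaos}, the chaoses of order above $k_0\ge3$ contribute variance at most $C\sum_{k>k_0}\Var O_0^{(k)}$, uniformly in $N$. It thus suffices to treat finitely many orders.

\emph{Step 3 (Contractions):} We follow the contraction proof of the Breuer--Major theorem \cite[Ch.~7]{NP12}. Fix $k\ge3$ and $1\le s\le k-1$. Let $h_N$ be the kernel of the real or imaginary part of the $k$-th chaos of $S_N(\varphi)$. Expanding in orthonormal bases of the spaces $E_n$ gives
\[
\|h_N\otimes_sh_N\|^2\le\frac C{N^2}\sum_{|n_1|,\ldots,|n_4|\le CN}\rho(n_1-n_2)^s\rho(n_3-n_4)^s\rho(n_1-n_3)^{k-s}\rho(n_2-n_4)^{k-s}.
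\]
Since $\rho\le1$ and the sum is symmetric in $s$ and $k-s$, we may replace $(s,k-s)$ by $(1,2)$. Use
\[
\rho(n_1-n_2)\rho(n_1-n_3)^2\le\rho(n_1-n_2)^3+\rho(n_1-n_3)^3
\]
and sum over $n_1$. By \eqref{eq:l52} and H\"older's inequality, what remains is at most
\[
\frac CN\sum_{|n|\le CN}\rho(n)\sum_{|n|\le CN}\rho(n)^2\le CN^{-1}N^{3/5}N^{1/5}\to0.
\]

\emph{Step 4 (Joint convergence):} Apply Proposition~\ref{prop:pt} to these chaos components together with finitely many variables $W_1^N(g)$ and $W_2^N(g')$. The latter belong to the first chaos, and their covariances do not depend on $N$. Different chaoses are orthogonal. Hence $(W_1^N,W_2^N,S_N^R)$ converges to $(W_1,W_2,\sigma Z)$ in finite-dimensional distributions.

Finally, $M^N(\varphi)$ can be approximated in $L^2$ by finite sums of products $W_1^N(g)W_2^N(g')$, with an error that does not depend on $N$. Together with \eqref{eq:SQ}, this proves the lemma.
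\end{proof}

\subsection{Exact removal of the noise}

If $\sigma>0$, no linear filter recovers $M$ from $Y$, since signal and noise both have flat spectrum at positive frequencies. However, the low frequencies of $W_1$ and $W_2$ enter $M$ at every higher frequency. Each high frequency band of $Y$ therefore provides a further measurement of the low frequencies of $M$. A cubic statistic reads off this measurement with bounded error.

For an open interval $I$, let $\cG_I$ be the completed $\sigma$-algebra generated by $Y(\varphi)$, $\varphi\in C_c^\infty(I)$.

\begin{lemma}
\label{lem:denoise}
For every non-empty open interval $I$ and every $\chi\in L^2(\R)$, the variable $M(\chi)$ is $\cG_I$-measurable.
\end{lemma}

\begin{proof}
Choose a smooth $\mu:\R\to[0,1]$ that is positive on $(1,4)$ and zero elsewhere. Let $\psi$ be the Schwartz function with $\hat\psi=\mu$. For $\Lambda\ge1$, set
\[
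\psi_{\Lambda,t}(z)=\Lambda\psi(\Lambda(z-t)),\qquad Y_\Lambda(t)=Y(\psi_{\Lambda,t}),
\]
so that $\hat\psi_{\Lambda,t}(\lambda)=e^{i\lambda t}\mu(\lambda/\Lambda)$. Fix $\varphi\in C_c^\infty(I)$ and define
\[
T_\Lambda=\frac1\Lambda\int\varphi(t)\,Y_\Lambda(t)^2\,\overline{Y_\Lambda(t)}\,dt.
\]
We show that the distance from $T_\Lambda$ to $L^2(\cG_I)$ tends to zero, and that $T_\Lambda$ converges weakly in $L^2$ to a non-zero multiple of $M(\varphi)$.

\emph{Step 1 (Locality):} By \eqref{eq:iso} and the equivalence of norms on chaoses, $\|Y(g)\|_{L^6}\le C\|g\|_2$. Choose $\vartheta\in C_c^\infty(I)$ equal to one near the support of $\varphi$. Uniformly for $t$ in that support,
\[
\|\psi_{\Lambda,t}\|_2=\cO(\Lambda^{1/2}),\qquad\|(1-\vartheta)\psi_{\Lambda,t}\|_2=\cO(\Lambda^{-1}).
\]
By H\"older's inequality, replacing $Y_\Lambda(t)$ by $Y(\vartheta\psi_{\Lambda,t})$ changes $T_\Lambda$ by $\cO(\Lambda^{-1})$ in $L^2$. The modified variable belongs to $L^2(\cG_I)$.

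\emph{Step 2 (A uniform $L^2$ bound):} Rescaling the three white noises shows that the process $\Lambda^{-1/2}Y_\Lambda(\cdot/\Lambda)$ has the law of $Y_1$. Hence $T_\Lambda$ has the law of $\int g\,Y_1^2\overline{Y_1}\,dt$, where $g=\Lambda^{-1/2}\varphi(\cdot/\Lambda)$. Since $\|g\|_2=\|\varphi\|_2$, it suffices to prove
\begin{equation}
\label{eq:cubic}
\Big\|\int g(t)\,Y_1(t)^2\,\overline{Y_1(t)}\,dt\Big\|_{L^2}\le C\|g\|_2\qquad\text{for all }g\in C_c^\infty(\R).
\end{equation}
Introduce the independent stationary Gaussian processes
\[
u(t)=\int_0^4\frac{e^{ist}}{s^{1/4}}W_1(ds),\qquad v(t)=\int_0^4\frac{e^{ist}}{s^{1/4}}W_2(ds),\qquad z(t)=\int_0^4e^{ist}W_3(ds),
\]
and let $y=\nu uv+\sigma z$. For $s,s'>0$, the condition $\mu(s+s')\ne0$ forces $s,s'<4$. Therefore
\[
Y_1(t)=\int\psi(t')\,y(t+t')\,dt'.
\]
As $\psi\in L^1$, Minkowski's inequality reduces \eqref{eq:cubic} to the same bound for the process
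\[
t\mapsto y(t+t_1)\,y(t+t_2)\,\overline{y(t+t_3)},
\]
uniformly in $t_1,t_2,t_3$.

Multiply out and apply Wick's formula. This gives a fixed finite number of Wick products of time shifts of $u,v,z$ and their conjugates. The coefficients are constant multiples of products of covariances, so they are uniformly bounded. Before pairing, the numbers of factors in each monomial satisfy
\begin{equation}
\label{eq:charge}
\#u-\#\overline u+\#z-\#\overline z=1,\qquad \#v-\#\overline v+\#z-\#\overline z=1.
\end{equation}
A non-zero pairing joins a process to its own conjugate. So \eqref{eq:charge} holds for every Wick product that occurs. In particular, no constant term occurs.

The covariance of a Wick product with $k$ factors is a sum, over $k!$ permutations, of products of covariances. Time shifts only multiply cross-spectral densities by phases. The spectral density of the Wick product is thus at most $k!$ times the convolution of the spectral densities of its factors. These are $f_0(s)=s^{-1/2}\Ind_{(0,4)}(s)$ for $u$ and $v$, the function $\Ind_{(0,4)}$ for $z$, and their reflections for the conjugates. All are integrable. There are three cases.
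\begin{enumerate}
\item If $z$ or $\overline z$ occurs, one of the densities is bounded, and so is the convolution.
\item If neither occurs and there are at least three factors, the convolution is bounded by Young's inequality, since $f_0\in L^1\cap L^{3/2}$.
\item Otherwise, \eqref{eq:charge} forces the factors to be one $u$ and one $v$. The convolution is then $f_0*f_0\le\pi$.
\end{enumerate}
Every Wick product is therefore centered and has a uniformly bounded spectral density. Plancherel's identity gives \eqref{eq:cubic}, and so $\sup_\Lambda\|T_\Lambda\|_{L^2}<\infty$.

\emph{Step 3 (The weak limit):} For $B>0$, let $\cF_B$ be generated by the restrictions of $W_1,W_2,W_3$ to frequencies of modulus at most $B$. Let $\Lambda>2B$. Then the region $s,s'\le B$ does not contribute to $M(\psi_{\Lambda,t})$, and
\[
Y_\Lambda(t)=\nu(L_1+L_2+L_{12})+\sigma L_3.
\]
Here $L_1$, $L_2$ and $L_{12}$ are the contributions of the regions $s>B\ge s'$, $s'>B\ge s$ and $s,s'>B$. The term $L_3=Z(\psi_{\Lambda,t})$ involves only frequencies above $B$.

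Multiply the parts of $W_1,W_2,W_3$ above $B$ by arbitrary phases $e^{i\theta_1},e^{i\theta_2},e^{i\theta_3}$. This preserves the conditional law given $\cF_B$. It multiplies $L_1,L_2,L_{12},L_3$ by $e^{i\theta_1}$, $e^{i\theta_2}$, $e^{i(\theta_1+\theta_2)}$, $e^{i\theta_3}$, respectively. The only invariant monomial in $Y_\Lambda^2\overline{Y_\Lambda}$ is $L_1L_2\overline{L_{12}}$. Hence
\[
\E\big[Y_\Lambda(t)^2\overline{Y_\Lambda(t)}\mid\cF_B\big]=2\nu|\nu|^2\,\E\big[L_1L_2\overline{L_{12}}\mid\cF_B\big].
\]

Given $\cF_B$, the variable $L_1$ is the integral over $s>B$, against $W_1$, of
\[
g_1(s)=e^{ist}s^{-1/4}\int_0^Be^{ix't}\,\mu\Big(\frac{s+x'}\Lambda\Big)(x')^{-1/4}\,W_2(dx').
\]
The variable $L_2$ has an integrand $g_2$ of the same form, with $W_1$ and $W_2$ exchanged. The isometry and the substitution $(s,s')\mapsto(\Lambda s,\Lambda s')$ give
\begin{align*}
\E\big[L_1L_2\overline{L_{12}}\mid\cF_B\big]
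&=\iint_{s,s'>B}g_1(s)g_2(s')\,e^{-i(s+s')t}\mu\Big(\frac{s+s'}\Lambda\Big)(ss')^{-1/4}\,ds\,ds'\\
&=\Lambda\iint_{(0,B]^2}e^{i(x+x')t}\,\Psi\Big(\frac x\Lambda,\frac{x'}\Lambda\Big)(xx')^{-1/4}\,W_1(dx)W_2(dx'),
\end{align*}
where
\[
\Psi(x,x')=\iint_{(0,\infty)^2}\frac{\mu(s+x')\,\mu(s'+x)\,\mu(s+s')}{\sqrt{ss'}}\,ds\,ds'.
\]
The restriction $s,s'>B$ could be dropped because it is implied by the support of $\mu$ and by $\Lambda>2B$. The function $\Psi$ is bounded and continuous, and $\Psi(0,0)>0$.

Integrating against $\varphi(t)/\Lambda$, we obtain
\[
\E[T_\Lambda\mid\cF_B]=2\nu|\nu|^2\iint_{(0,B]^2}\frac{\hat\varphi(x+x')}{(xx')^{1/4}}\,\Psi\Big(\frac x\Lambda,\frac{x'}\Lambda\Big)\,W_1(dx)W_2(dx').
\]
As $\Lambda\to\infty$, this converges in $L^2$ to $2\nu|\nu|^2\Psi(0,0)\,\E[M(\varphi)\mid\cF_B]$. The union of the spaces $L^2(\cF_B)$ is dense in $L^2(\sigma(W_1,W_2,W_3))$. With Step 2, it follows that
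\[
T_\Lambda\longrightarrow2\nu|\nu|^2\Psi(0,0)\,M(\varphi)\qquad\text{weakly in }L^2.
\]
The closed subspace $L^2(\cG_I)$ is weakly closed. By Step 1 and $\nu\ne0$, it contains $M(\varphi)$.

\emph{Step 4 (Continuation beyond $I$):} The restrictions of $\hat\varphi$ to $(0,\infty)$, for $\varphi\in C_c^\infty(I)$, are dense in $L^2(0,\infty)$. Indeed, suppose $g$ is orthogonal to all of them. Then $t\mapsto\int_0^\infty e^{i\lambda t}\overline{g(\lambda)}\,d\lambda$ vanishes almost everywhere on $I$. It is the boundary function of an element of the Hardy space $H^2$ of the upper half-plane. It therefore vanishes identically, and $g=0$.

By \eqref{eq:iso}, every $M(\chi)$ is thus an $L^2$-limit of variables $M(\varphi)$ with $\varphi\in C_c^\infty(I)$. These are $\cG_I$-measurable by Step 3.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\chi\in L^2(\R)$ such that $\hat\chi$ is not almost everywhere zero on $(0,\infty)$. Given $W_2$, the variable $M(\chi)$ is circular Gaussian. Its conditional variance is the squared norm of a non-zero Gaussian element of $L^2(0,\infty)$, and so is almost surely positive. Hence $\arg M(\chi)$ is uniform on $[0,2\pi)$, and
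\[
\Theta=1+\Big\lfloor\frac{K\arg M(\chi)}{2\pi}\Big\rfloor
\]
is uniform on $\{1,\ldots,K\}$. By Lemma~\ref{lem:denoise}, $\Theta$ is $\cG_{I_j}$-measurable for every $j$.

Fix $\delta>0$. For each $j$ there are a finite tuple $\boldsymbol\varphi_j$ of functions in $C_c^\infty(I_j)$ and a continuous real function $F_j$ such that
\[
\P\big(|F_j(Y(\boldsymbol\varphi_j))-\Theta|\ge\tfrac12\big)<\delta.
\]
Let $\Theta_{j,N}$ be the element of $\{1,\ldots,K\}$ nearest to $F_j(S_N(\boldsymbol\varphi_j))$, with ties broken downwards. It is a function of $(X_n^\eta:n/N\in I_j)$. Lemma~\ref{lem:limit} and the portmanteau theorem for open sets give, for each $k$,
\[
\liminf_{N\to\infty}\P(\Theta_{1,N}=\dots=\Theta_{J,N}=k)\ge\P\big(|F_j(Y(\boldsymbol\varphi_j))-k|<\tfrac12\text{ for all }j\big)\ge\frac1K-J\delta.
\]
Letting $\delta$ tend to zero slowly enough with $N$ makes each lower limit at least $1/K$. The $K$ events are disjoint, so each probability converges to $1/K$. This proves part 1.

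For part 2, take $K=J=2$, $I_1=(0,1)$ and $I_2=(2,3)$. The events $\{\Theta_{1,N}=1\}$ and $\{\Theta_{2,N}=1\}$ depend on indices at least $N$ apart. Their probabilities, and that of their intersection, all tend to $1/2$. Hence $\liminf_N\alpha_\eta(N)\ge1/4$. Since $\alpha_\eta$ is non-increasing and at most $1/4$, it equals $1/4$ at every lag.
\end{proof}

\section{Conclusions and future work}
\label{sec:concl}

For Doppler frequencies below a quarter of the slot rate, the standard planar and three-dimensional Rayleigh links do not have summable mixing coefficients, although they are mixing in the ergodic-theoretic sense. In the planar case the unpooled link attains the largest possible coefficients at every SNR, and the pooled links do so outside a countable set. Outside that set, weakening the mixing rate in \cite{RRK22} cannot bring these links within its scope. The AoI bounds needed for distributed optimization hold nonetheless, because they concern only runs of losses, which can be estimated directly.

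Three questions remain open. First, for $\eta\ge1$ and $\gamma\in\cN_\eta$ we have proved only non-summability, and we do not know whether Theorem~\ref{thm:main} has any true exception. Second, we have not treated $w\ge\pi/2$, where aliasing adds terms to the second chaos. Third, we do not know whether the link is strongly mixing under three-dimensional scattering. The spectral jump at twice the Doppler frequency is absent there, so the argument of Section~\ref{sec:main} does not apply.

\end{document}
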